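# Exact penalty functions of order 1/(d+1) for generic d-parameter families of nonlinear programs

Claude

*Autonomous unpublished manuscript*

We study smooth nonlinear programs that depend on $d$ parameters and whose constraints are defined through closed semialgebraic sets. After almost every polynomial perturbation of the data of degree at most $d+2$, the constraint violation raised to the power $1/(d+1)$ is an exact local penalty at every local solution of every program in the family. No constraint qualification is assumed, and one penalty parameter serves for a whole compact set of solutions and parameters. The same exponent governs local error bounds and the Hölder stability of Fritz John points. It is independent of the numbers of variables and constraints, and it is best possible for each $d\ge1$.

*Key words:* Exact Penalty Functions, Parametric Programming, Hölder Error Bounds, Fritz John Conditions, Genericity.

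## 1. Introduction

The subject of this paper is the family of programs

$$\text{minimize } f(x,p)\quad\text{subject to}\quad c(x,p)\in K,\quad x\in X, \tag{1.1}$$

indexed by $p\in\mathbf R^d$. Here $X\subset\mathbf R^n$ and $K\subset\mathbf R^q$ are nonempty closed semialgebraic sets. We assume throughout that $F=(f,c)$ and its derivatives in $x$ up to order $d+2$ exist and are locally Lipschitz in $(x,p)$. The map $F$ need not be analytic or semialgebraic.

The *standard case* is $X=\mathbf R^n$, $c=(g,h)$, $K=\mathbf R_-^m\times\{0\}$. Other choices give semidefinite, complementarity and rank constraints. We write $S(p)$ for the feasible set and consider, on $X$, the penalty functions

$$P(x,p,\alpha):=f(x,p)+\alpha Q(r(x,p)),\qquad r(x,p):=\operatorname{dist}(c(x,p),K). \tag{1.2}$$

The penalty is *exact* at a local solution if that point is a local minimum of $P$ on $X$ for some finite $\alpha$.

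In the standard case, Han and Mangasarian [8] treated the functions $Q$ with $Q(0)=0$ and $0<Q'(0+)<\infty$. They proved exactness at strict local solutions under the Mangasarian–Fromovitz constraint qualification. They also showed that exactness forces the Karush–Kuhn–Tucker conditions, and that it can fail under a second order sufficient condition of Fritz John type.

For a single program such failures can be removed by a small perturbation [16]; see [5] for the semialgebraic setting. In a family they cannot, because a perturbation only moves them to other values of $p$. This raises the question answered here: how steep must $Q$ be to cope with all the degeneracies that $d$ parameters can make unavoidable?

Two earlier approaches give partial answers.

The first uses the Łojasiewicz inequality. For analytic data some power $Q(\zeta)=\zeta^{1/N}$ is exact [13, 17]. For polynomial data there are explicit bounds on $N$ [1, 12], but they are exponential in $n$. They must be, as the system $x_{i+1}=x_i^2$, $x_n^2=0$ shows.

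The second classifies the singularities of generic families. This was done for one parameter by Jongen, Jonker and Twilt [10], and for standard constraint systems with up to four parameters by Hamada, Hayano and Teramoto [7]. The lists grow rapidly with $d$ and acquire moduli.

Our answer is $Q(\zeta)=\zeta^{1/(d+1)}$, for all $d$, $n$, $q$, $X$ and $K$, and its proof needs no classification. Add to $F$ a polynomial map $A(x)$ of degree at most $d+2$, the same for all $p$. For almost every $A$, the following statements hold for **every** $p$.

1. Near each feasible point, $\operatorname{dist}(x,S(p))^{d+1}\le\text{const}\cdot r(x,p)$ on $X$ (Theorem 3.4).
2. Local optimality is equivalent to a growth condition of order $d+2$, and is decided by the Taylor polynomials of that degree (Theorem 3.5).
3. Fritz John points are isolated and are upper Hölder stable with exponent $1/(d+1)$ (Theorem 3.6).
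4. For large $\alpha$, the local minima of $f+\alpha r^{1/(d+1)}$ on $X$ near a feasible point are precisely the local solutions there (Theorem 4.1).

The error bound constant and the penalty parameter are uniform on compact sets, although the neighborhoods depend on the point. The exponent $1/(d+1)$ cannot be improved (Theorem 4.4). We also prove a graded version: for $1\le N\le d$, the exponent $1/N$ suffices outside a closed set of pairs $(x,p)$ of Hausdorff dimension at most $d-N$.

For equations at a single point, our inequalities are close to Kuo's criterion for sufficiency of jets [11]. The idea that generic higher order terms restore sufficiency belongs to the same theory [3], and we do not regard that special case as essentially new. What appears to be new is the sharp exponent for arbitrary semialgebraic $X$ and $K$ and for the Fritz John system, together with its uniformity in $p$.

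Section 2 proves the dimension estimate on which everything rests. Section 3 derives error bounds, optimality conditions and stability from it. Section 4 treats exact penalty functions.

Norms of vectors are Euclidean, and norms of matrices are operator norms. Multipliers are row vectors, and $\nabla$ refers to $x$. We omit $p$ when it is fixed.

## 2. A graded substitute for the constraint qualification

Let $N_K(y)$ be the cone of proximal normals to $K$ at $y\in K$ [15]. Thus $\lambda\in N_K(y)$ means that $\lambda(y'-y)\le b|y'-y|^2$ for some $b$ and all $y'\in K$ near $y$. We use three elementary facts.

- If $y$ is a nearest point of $K$ to $v$, then $v-y\in N_K(y)$.
- At a local minimum of a $C^2$ function on a closed set, the negative gradient is a proximal normal.
- A proximal normal at $y$ is orthogonal to the velocity of any two-sided differentiable curve in $K$ through $y$.

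**Definition 2.1.** For a differentiable map $F=(f,c)$ of $x$ alone, the *Fritz John residual* is

$$\omega_1(F,x):=\inf\{|x-z|+|c(x)-y|+|\Lambda\nabla F(x)+\nu|\}. \tag{2.1}$$

The infimum is over $z\in X$, $\nu\in N_X(z)$, $y\in K$ and unit vectors $\Lambda=(\lambda_0,\lambda)$ with $\lambda_0\ge0$ and $\lambda\in N_K(y)$. The *abnormal residual* $\omega_0(F,x)$ is the same infimum restricted to $\lambda_0=0$. The zeros of $\omega_1$ are called *Fritz John points*.

In the standard case these are the usual Fritz John points, and $\omega_0>0$ at a feasible point is the constraint qualification used in [8]. For $\kappa\in\{0,1\}$ we clearly have

$$\omega_\kappa(F,x)\le\omega_\kappa(G,x)+|F(x)-G(x)|+|\nabla F(x)-\nabla G(x)|. \tag{2.2}$$

Every local solution $\bar x$ is a Fritz John point. Indeed, the minimizers $x^j$ of $f+|x-\bar x|^2+jr^2$ over a small closed ball in $X$ converge to $\bar x$. If $y^j\in K$ is nearest to $c(x^j)$, then

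$$\nabla f(x^j)+2(x^j-\bar x)+2j\,(c(x^j)-y^j)\nabla c(x^j)\in-N_X(x^j).$$

Normalizing the multipliers gives $\omega_1(F,\bar x)=0$.

We now measure how flat the residuals can be. Fix $D\ge1$. Let $\mathcal P$ be the space of polynomial maps $\mathbf R^n\to\mathbf R^{1+q}$ of degree at most $D$, normed by their coefficients, and put $J=\dim\mathcal P$.

**Definition 2.2.** Let $M\ge0$ be an integer and $\eta\in(0,1)$. A pair $(T,w)\in\mathcal P\times\mathbf R^n$ belongs to $Y_\eta(\kappa,M)$ if there exist $G\in\mathcal P$ with $|G-T|<\eta$, numbers $\rho\in(0,1)$ and $a\in\mathbf R$, and an index $i$, with the following property. For every $s\in(0,1)$ some $x$ satisfies

$$|x-w|<\eta,\qquad x_i=a+\rho s,\qquad \omega_\kappa(G,x)<\eta\rho^M. \tag{2.3}$$

Put $Y(\kappa,M):=\bigcap_\eta Y_\eta(\kappa,M)$.

By the Tarski–Seidenberg theorem, $Y(\kappa,M)$ is semialgebraic. The sets $Y_\eta$ shrink as $\eta$ decreases, and the closure of $Y_{\eta/2}$ lies in $Y_\eta$. Hence $Y$ is closed, and a compact set that misses $Y$ also misses some $Y_\eta$.

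We use cell decomposition, semialgebraic choice and curve selection [2, 4]. We also use the following form of Puiseux's theorem with parameters [14].

> Let $V$ be a nonempty open semialgebraic set, and let $\psi$ be a bounded semialgebraic map on $V\times(0,1)$. Then there are a nonempty open $V'\subset V$, an integer $k\ge1$ and $t_0>0$ such that $\psi(v,t^k)$, $0<t<t_0$, extends analytically to $V'\times(-t_0,t_0)$.

Differentiating along such an expansion is a familiar device in stratification theory. We combine it with polynomial interpolation.

**Theorem 2.3** (Each order of flatness costs one dimension). *If $D\ge M+1$, then*

$$\dim Y(\kappa,M)\le J-(M+1-\kappa).$$

**Proof.** Suppose that $Y(\kappa,M)$ is nonempty, of dimension $b$. Choose a bounded semialgebraic analytic embedding $u\mapsto(T_u,w_u)$ of an open box $U\subset\mathbf R^b$ into it.

*Step 1: an analytic family of approximate solutions.* Apply Definition 2.2 with $\eta=t$. Semialgebraic choice gives $G,\rho,a,i$ as functions of $(u,t)$. It then gives $x,z,y,\Lambda,\nu$ as functions of $(u,s,t)$, admissible in (2.1), such that

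$$|G-T_u|<t,\qquad |x-w_u|<t,\qquad x_i=a+\rho s,$$

$$|x-z|+|e|+|E|<t\rho^M.$$

Here $\varphi$, $e$ and $E$ are defined by

$$G(x)=(\varphi,\;y+e),\qquad E=\Lambda\nabla G(x)+\nu .$$

All these functions are bounded. Replace $t$ by a power of $t$, shrink $U$, and restrict $s$ to a subinterval $I$. By Puiseux's theorem they all become analytic near $t=0$, and $i$ becomes constant. After further shrinking we may assume that:

- $\rho$ is $t^\ell$ times a nowhere vanishing function;
- $\lambda_0$ is identically zero, or is $t^\beta$ times a nowhere vanishing function;
- some component $\Lambda_l$ of the unit vector $\Lambda$ vanishes nowhere;
- $u\mapsto T_u$ is a submersion with connected fibers onto a manifold $\mathcal N\subset\mathcal P$, of dimension $b_0$ say.

Write $\equiv$ for congruence of analytic functions modulo $t^{\ell M+1}$. This relation is preserved by differentiation in $(u,s)$ and by integration in $s$. We have $x-z\equiv0$, $e\equiv0$ and $E\equiv0$.

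*Step 2: an identity.* Let $\partial$ be any directional derivative in $(u,s)$. For $t>0$ the points $y$ and $z$ remain in $K$ and $X$. Therefore $\lambda\,\partial y=0$ and $\nu\,\partial z=0$, and so $\nu\,\partial x\equiv0$. Differentiate $G(x)=(\varphi,y+e)$ and multiply by $\Lambda$. The result is

$$\Lambda\,(\partial G)(x)\equiv\lambda_0\,\partial\varphi, \tag{2.4}$$

where $\partial G\in\mathcal P$ is obtained by differentiating the coefficients.

Since $G$ does not depend on $s$, (2.4) gives $\lambda_0\partial_s\varphi\equiv0$. Fix $s_0\in I$. If $\lambda_0$ is not identically zero, it follows that $t^\beta(\varphi(u,s,t)-\varphi(u,s_0,t))\equiv0$. We may differentiate this in any direction $\xi\in\mathbf R^b$. In both cases we obtain

$$\Lambda(u,s,t)\,(\partial_\xi G)(x(u,s,t))\equiv\lambda_0(u,s,t)\,\partial_\xi\varphi(u,s_0,t). \tag{2.5}$$

*Step 3: a bound on $b_0$.* Fix $u$ and distinct points $s_0,\dots,s_M\in I$. For small $t>0$ define $L_t:\mathcal P\to\mathbf R^{M+1}$ by

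$$L_tB:=\big(\Lambda(u,s_j,t)\,B(x(u,s_j,t))\big)_{j=0}^M .$$

The $i$th coordinates of these points are $a+\rho s_j$. Lagrange interpolation in $x_i$, placed in component $l$, therefore gives a right inverse $R_t$ of $L_t$ with $|R_t|=O(\rho^{-M})$.

Let $H_t$ be the orthogonal complement of the vector $(\lambda_0(u,s_j,t))_j$. This vector is zero when $\kappa=0$, so $\dim H_t\ge M+1-\kappa$.

Choose a $b_0$-dimensional subspace $\Xi$ on which $\xi\mapsto\partial_\xi T$ is injective. Since $G=T_u$ at $t=0$, we have $|\xi|=O(|\partial_\xi G|)$ on $\Xi$, uniformly for small $t$.

Suppose that $R_tv=\partial_\xi G$ with $v\in H_t$ and $\xi\in\Xi$. Then $v=L_t\partial_\xi G$. Projecting (2.5) onto $H_t$ gives

$$|v|\le O(t\rho^M)\,|\xi|\le O(t\rho^M)\,|R_tv|\le O(t)\,|v| .$$

Thus $v=0$ for small $t$. The subspaces $R_tH_t$ and $\{\partial_\xi G:\xi\in\Xi\}$ of $\mathcal P$ meet only at zero, whence

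$$b_0+M+1-\kappa\le J.$$

This proves the theorem if $b=b_0$.

*Step 4: fibers of positive dimension.* Suppose that $k:=b-b_0\ge1$. Put $\varphi_0(u):=\varphi(u,s_0,0)$ and $\Lambda_u:=\Lambda(u,s_0,0)$. At $t=0$, (2.4) reads

$$\Lambda_u\,(\partial_\xi T)(w_u)=\lambda_0(u,s_0,0)\,\partial_\xi\varphi_0(u). \tag{2.6}$$

The factor $\lambda_0(u,s_0,0)$ vanishes either everywhere or nowhere. In the second case $\kappa=1$, and (2.6) shows that $\varphi_0$ is constant on the fibers of $T$. It then descends to a smooth function on $\mathcal N$.

Fix a point of $\mathcal N$, with fiber $\Phi\subset U$. Let $W$ be the tangent space to $\mathcal N$ there, intersected in the second case with the kernel of the differential of the descended function. Then $\dim W\ge b_0-\kappa$, and (2.6) gives

$$\Lambda_uB(w_u)=0\qquad\text{for all }B\in W,\ u\in\Phi. \tag{2.7}$$

The map $u\mapsto w_u$ is an immersion on the $k$-dimensional manifold $\Phi$. Hence some $k$ coordinates of $w_u$ cover an open subset of $\mathbf R^k$. Consider the polynomials of degree at most $D$ in those coordinates, placed in component $l$. They form a subspace of dimension $\binom{D+k}{k}\ge D+k$, which by (2.7) meets $W$ only at zero. Consequently $b_0-\kappa+D+k\le J$, and

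$$b\le J-D+\kappa\le J-(M+1-\kappa).\qquad\square$$

## 3. Error bounds and higher order optimality conditions

From now on $D=d+2$, and $N$ is an integer with $1\le N\le d+1$. Let $\tau_{w,p}\in\mathcal P$ be the Taylor polynomial of $F(\cdot,p)$ at $w$, regarded as a polynomial in $x$. Define

$$Y^N:=Y(1,N)\cup Y(0,N-1),\qquad \Sigma_N(F):=\{(w,p):(\tau_{w,p},w)\in Y^N\}.$$

The sets $\Sigma_N(F)$ are closed. By Theorem 2.3, $\dim Y^N\le J-N$.

**Theorem 3.1** (Size of the exceptional sets). *For Lebesgue almost every $A\in\mathcal P$, the set $\Sigma_{d+1}(F+A)$ is empty, and $\Sigma_N(F+A)$ has Hausdorff dimension at most $d-N$ for $1\le N\le d$.*

**Proof.** Consider the locally Lipschitz map

$$\Psi:Y^N\times\mathbf R^d\to\mathcal P,\qquad \Psi(T,w,p):=T-\tau_{w,p}.$$

The Taylor polynomial of $F+A$ is $\tau_{w,p}+A$. So $\Sigma_N(F+A)$ is the projection of $\Psi^{-1}(A)$ onto the variables $(w,p)$.

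The domain of $\Psi$ is a countable union of compact sets of finite $(J+d-N)$-dimensional Hausdorff measure. For $N=d+1$ the image of $\Psi$ is therefore a null set. For $N\le d$ we apply Eilenberg's inequality [6, 2.10.25]: under a Lipschitz map into $\mathbf R^J$, almost every fiber of a set of finite $(J+k)$-dimensional measure has finite $k$-dimensional measure. $\square$

The results below concern points outside $\Sigma_N:=\Sigma_N(F)$. **By Theorem 3.1, after almost every perturbation they hold at all points with $N=d+1$.** Since $Y^N$ is closed, avoidance of $\Sigma_N$ on a compact set also survives all changes of $F$ that are small together with their $x$-derivatives up to order $D$.

**Lemma 3.2.** *Let $C$ be a compact set of pairs $(x,p)$ that misses $\Sigma_N$. There is $\gamma>0$ with the following properties.*

(a) *For each $(\bar x,p)\in C$ and all $x\ne\bar x$ sufficiently near $\bar x$,*

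$$\omega_0(F(\cdot,p),x)\ge\gamma|x-\bar x|^{N-1},\qquad \omega_1(F(\cdot,p),x)\ge\gamma|x-\bar x|^{N}. \tag{3.1}$$

(b) *For each continuous path $\Gamma$ with $\Gamma\times\{p\}\subset C$,*

$$\sup_{x\in\Gamma}\omega_1(F(\cdot,p),x)\ge\gamma\,(\operatorname{diam}\Gamma)^N .$$

**Proof.** Let $(\kappa,M)$ be either $(0,N-1)$ or $(1,N)$. By compactness there is one $\eta$ such that $(\tau_{w,p},w)\notin Y_\eta(\kappa,M)$ for all $(w,p)\in C$. By (2.2), replacing $F$ by $\tau_{w,p}$ changes the residuals by $O(|x-w|^D)$, uniformly on $C$. Note that $D\ge M+1$.

(a) Put $\tau=\tau_{\bar x,p}$ and $\eta'=\eta(2\sqrt n)^{-M}$. Suppose that the semialgebraic set

$$\{x\ne\bar x:\ \omega_\kappa(\tau,x)<\eta'|x-\bar x|^M\}$$

accumulates at $\bar x$. Then so does its intersection with $\{\pm(x_i-\bar x_i)=|x-\bar x|_\infty\}$, for some index and sign. The values of $\pm(x_i-\bar x_i)$ on that intersection form a semialgebraic set of positive numbers accumulating at $0$, so they contain an interval $(0,\rho_0)$.

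For small $\rho$, the points with values in $(\rho,2\rho)$ satisfy (2.3) with $G=\tau$ and $w=\bar x$. This contradicts the choice of $\eta$. Hence $\omega_\kappa(\tau,x)\ge\eta'|x-\bar x|^M$ for $x\neq\bar x$ near $\bar x$, and the same holds for $F$ with $\eta'/2$.

(b) Let $\Delta>0$ be the diameter of $\Gamma$ in the maximum norm. Fix $w\in\Gamma$ and put $\rho=\min\{\rho_1,\Delta/2\}$, where $\rho_1$ is a small constant depending only on $F$ and $C$. Follow $\Gamma$ from $w$ until it first reaches the boundary of the cube $|x-w|_\infty\le\rho$. Along this subpath some coordinate sweeps an interval of length $\rho$.

By the choice of $\eta$, some point of the subpath has $\omega_1(\tau_{w,p},x)\ge\eta\rho^N$. There $\omega_1(F,x)\ge\eta\rho^N/2$. Since $C$ is bounded, $\rho$ is at least a fixed multiple of $\operatorname{diam}\Gamma$. $\square$

The next lemma is a variant of Ioffe's variational argument for error bounds [9].

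**Lemma 3.3.** *Let $c$ be $C^2$, and let $\bar x$ lie in $S=\{x\in X:c(x)\in K\}$. Suppose that $\omega_0\ge\gamma|x-\bar x|^M$ for $x\ne\bar x$ near $\bar x$. Then, for $x\in X$ near $\bar x$,*

$$r(x)\ge\gamma\,2^{-M-4}\operatorname{dist}(x,S)^{M+1}.$$

**Proof.** Let $\delta=\operatorname{dist}(x,S)\in(0,1]$ and $\sigma=\gamma(\delta/2)^M/4$. Suppose that $r(x)<\sigma\delta/4$. Let $x'$ minimize $r+(\sigma/\delta)|\cdot-x|^2$ over the points of $X$ within distance $\delta/2$ of $x$. Then $|x'-x|<\delta/2$ and $0<r(x')<\sigma$.

Let $y\in K$ be nearest to $c(x')$, and put $\lambda=(c(x')-y)/r(x')$. The point $x'$ is a local minimum on $X$ of $|c(\cdot)-y|+(\sigma/\delta)|\cdot-x|^2$, which is $C^2$ near $x'$. Hence $|\lambda\nabla c(x')+\nu|\le\sigma$ for some $\nu\in N_X(x')$, and so $\omega_0\le2\sigma$ at $x'$. But $|x'-\bar x|\ge\delta/2$ gives $\omega_0\ge4\sigma$ there, a contradiction. $\square$

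**Theorem 3.4** (Error bound of order $N$). *Let $C$ be compact and miss $\Sigma_N$. There is $\theta>0$ such that, whenever $(\bar x,p)\in C$ and $\bar x\in S(p)$,*

$$r(x,p)\ge\theta\operatorname{dist}(x,S(p))^N\qquad\text{for all }x\in X\text{ near }\bar x .$$

**Proof.** Combine the first inequality of (3.1) with Lemma 3.3. $\square$

We next obtain an optimality condition of Fritz John type. Unlike [8, Theorem 3.1], it is necessary as well as sufficient.

**Theorem 3.5** (Necessary and sufficient condition of order $N+1$). *Let $\bar x\in S(p)$ and $(\bar x,p)\notin\Sigma_N$. The following are equivalent.*

(i) *$\bar x$ is a local solution of* (1.1).

(ii) *For some $\mu>0$ and all $x\in X$ near $\bar x$,*

$$(f(x)-f(\bar x))_++r(x)\ge\mu|x-\bar x|^{N+1}. \tag{3.2}$$

(iii) *$\bar x$ is a local solution of the program obtained by replacing $F$ with $\tau_{\bar x,p}$.*

**Proof.** Clearly (ii) implies (i). Assume (i), and consider the system

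$$(f(x)-f(\bar x),\,c(x))\in\mathbf R_-\times K,\qquad x\in X .$$

Its solutions near $\bar x$ are local solutions of (1.1), hence Fritz John points. By (3.1), $\bar x$ is the only one. The abnormal residual of this system is at least $\omega_1(F,x)$. Lemma 3.3 with $M=N$ now gives (ii).

The proof of (3.1) at $\bar x$ used only that $(\tau_{\bar x,p},\bar x)\notin Y^N$. So (i) and (ii) are also equivalent for the program in (iii). Finally, the validity of (ii) is unaffected by changes of $F$ of order $|x-\bar x|^{D+1}$. $\square$

**Theorem 3.6** (Hölder stability of Fritz John points). *Let $C$ be compact and miss $\Sigma_N$. There is a constant $B$ with the following properties.*

(a) *If $(\bar x,\bar p)\in C$ and $x$ is a Fritz John point for $p$, with $(x,p)$ sufficiently near $(\bar x,\bar p)$, then $|x-\bar x|\le B|p-\bar p|^{1/N}$.*

(b) *Let $x(p)$ be any continuous selection of Fritz John points on a convex set of parameters, with graph in $C$. Then $|x(p)-x(\bar p)|\le B|p-\bar p|^{1/N}$ for all $p,\bar p$ in that set.*

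**Proof.** By (2.2), a Fritz John point $x$ for $p$ satisfies $\omega_1(F(\cdot,\bar p),x)=O(|p-\bar p|)$, uniformly on bounded sets. With (3.1) this proves (a).

For (b), take a compact neighborhood of $C$ that still misses $\Sigma_N$. If $|p-\bar p|$ is below a fixed threshold, apply Lemma 3.2(b) on that neighborhood, at the parameter $\bar p$, to the image of the segment $[\bar p,p]$ under $x(\cdot)$. Above the threshold, use the boundedness of $C$. $\square$

## 4. Exact penalty functions

We come to the principal result. Put

$$P_N(x,p,\alpha):=f(x,p)+\alpha\,r(x,p)^{1/N}.$$

**Theorem 4.1** (Exactness with one penalty parameter). *Let $C$ be compact and miss $\Sigma_N$. There is $\bar\alpha$ such that the following hold whenever $(\bar x,p)\in C$ and $\bar x\in S(p)$.*

(a) *If $\bar x$ is a local solution of* (1.1), *then it is a strict local minimum of $P_N(\cdot,p,\alpha)$ on $X$ for all $\alpha\ge\bar\alpha$.*

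(b) *In some neighborhood of $\bar x$, every local minimum of $P_N(\cdot,p,\alpha)$ on $X$ with $\alpha\ge\bar\alpha$ is a local solution of* (1.1) *and equals $\bar x$.*

*In particular, for almost every $A\in\mathcal P$, the family with data $F+A$ has these properties with $N=d+1$ for every compact $C$.*

**Proof.** Let $L>0$ bound $|\nabla F|$ on a neighborhood of $C$. Take $\gamma$ and $\theta$ from Lemma 3.2 and Theorem 3.4, and choose

$$\bar\alpha>\max\{L\theta^{-1/N},\ 4LN\gamma^{-1/N}\}.$$

(a) For feasible $x\ne\bar x$ near $\bar x$, (3.2) gives $f(x)>f(\bar x)$. For infeasible $x\in X$ near $\bar x$, let $x'$ be a nearest feasible point. Then

$$P_N(x,p,\alpha)\ge f(x')+(\alpha\theta^{1/N}-L)|x-x'|>f(\bar x).$$

(b) A feasible local minimum of $P_N$ is a local solution, and near $\bar x$ it equals $\bar x$ by (3.1). Suppose then that infeasible local minima, for parameters $\alpha\ge\bar\alpha$, accumulate at $\bar x$.

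Let $x$ be one of them, and put $t=|x-\bar x|$ and $r=r(x)$. Let $y\in K$ be nearest to $c(x)$, and put $\lambda=(c(x)-y)/r$. Since $x$ is a local minimum of $f+\alpha|c-y|^{1/N}$ on $X$, some $\nu\in N_X(x)$ satisfies

$$\nabla f(x)+\frac{\alpha}{N}\,r^{1/N-1}\big(\lambda\nabla c(x)+\nu\big)=0 .$$

Thus $\omega_1(F,x)\le r$, and (3.1) gives $\gamma t^N\le r$. It follows that

$$t\,|\lambda\nabla c(x)+\nu|\le(r/\gamma)^{1/N}\,\frac{LN}{\alpha}\,r^{1-1/N}\le\frac r4 .$$

Let $\tilde c$ be the Taylor polynomial of $c$ at $\bar x$ of degree $D$, and put $e=\tilde c(x)-y$. We have $r\le Lt$, and

$$|c-\tilde c|+t\,|\nabla c-\nabla\tilde c|=O(t^{D+1})=o(r).$$

So, for $x$ near enough to $\bar x$,

$$0<|e|\le2Lt,\qquad \lambda e\ge\tfrac34|e|,\qquad t\,|\lambda\nabla\tilde c(x)+\nu|\le\tfrac12|e| . \tag{4.1}$$

Together with $x\in X$, $y\in K$, $|\lambda|=1$, $\lambda\in N_K(y)$ and $\nu\in N_X(x)$, these conditions are semialgebraic. They also keep $(y,\lambda,\nu)$ bounded as $x\to\bar x$. Curve selection therefore gives an analytic arc $(x,y,\lambda,\nu)(s)$ that satisfies them for $s>0$, with $x(0)=\bar x$.

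Let $a$ and $b$ be the orders of vanishing of $e(s)$ and $x(s)-\bar x$. By (4.1), $a\ge b\ge1$. Moreover $se'=ae+o(|e|)$ and $s|x'|=(b+o(1))t$. Since $\lambda y'=0$ and $\nu x'=0$, we get

$$\big(\tfrac34a+o(1)\big)|e|\le s\,\lambda e'=s\,(\lambda\nabla\tilde c(x)+\nu)\,x'\le\big(\tfrac12b+o(1)\big)|e| .$$

This contradicts $a\ge b$. The last assertion follows from Theorem 3.1. $\square$

By comparison, part (a) extends, with another $\bar\alpha$, to every $Q$ with $Q(0)=0$ and $\liminf_{\zeta\downarrow0}Q(\zeta)\zeta^{-1/N}>0$. In the standard case $r$ may also be replaced there by any norm of $(g_+,h)$.

**Corollary 4.2** (All right-hand sides and all objectives). *Let $c:\mathbf R^n\to\mathbf R^q$ be $C^{q+3}$. For almost every polynomial map $A:\mathbf R^n\to\mathbf R^q$ of degree at most $q+2$, the following holds for every $p\in\mathbf R^q$ and every locally Lipschitz $f$. Each local minimum of $f$ subject to $c(x)+A(x)-p\in K$, $x\in X$, is for large $\alpha$ a local minimum on $X$ of*

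$$f(x)+\alpha\operatorname{dist}(c(x)+A(x)-p,\,K)^{1/(q+1)} .$$

**Proof.** Apply Theorems 3.1 and 3.4 with $d=q$ and a zero objective. The error bound does not involve the objective, so by Fubini's theorem it holds for almost every perturbation of $c$ alone. Now argue with a nearest feasible point, as in Theorem 4.1(a). $\square$

When Lagrange multipliers exist, the exponent can be doubled, up to the value one.

**Theorem 4.3** (Exactness at Karush–Kuhn–Tucker points). *Let $\bar x$ be a local solution with $(\bar x,p)\notin\Sigma_N$. Suppose that $\nabla f(\bar x)+\lambda\nabla c(\bar x)+\nu=0$ for some $\lambda\in N_K(c(\bar x))$ and $\nu\in N_X(\bar x)$. Then $Q(\zeta)=\zeta^{\beta}$ with $\beta=\min\{1,2/N\}$ is exact at $\bar x$.*

**Proof.** For $x\in X$ near $\bar x$, put $t=|x-\bar x|$ and let $y\in K$ be nearest to $c(x)$. Since $|y-c(\bar x)|=O(t)$, the proximal normal inequalities give

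$$f(x)-f(\bar x)=-\lambda(c(x)-y)-\lambda(y-c(\bar x))-\nu(x-\bar x)+O(t^2)\ge-B_1(r+t^2)$$

for some constant $B_1$.

By (3.2), $\bar x$ is a strict local solution. Hence the minimizers of $f+\alpha r^\beta$ over a small closed ball in $X$ tend to $\bar x$ as $\alpha\to\infty$. Suppose that such a minimizer $x$ is infeasible and $\alpha$ is large. Stationarity gives $\omega_1(F,x)\le r$, so $\gamma t^N\le r$. Then $f(x)-f(\bar x)\ge-B_2r^\beta$ with $B_2$ independent of $\alpha$, which is impossible for $\alpha>B_2$. So the minimizer is feasible and equals $\bar x$. $\square$

In the standard case with $d\ge1$, this is a converse to [8, Theorem 4.8]. At local solutions outside $\Sigma_2$, the classical penalty function is exact if and only if the Karush–Kuhn–Tucker conditions hold. For generic one-parameter families there are no exceptions.

Our last result shows that perturbation cannot improve the exponent $1/(d+1)$, even with one constraint.

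**Theorem 4.4** (Sharpness). *Let $d,n\ge1$ and $x=(s,v)\in\mathbf R\times\mathbf R^{n-1}$. Consider*

$$\text{minimize } -s\quad\text{subject to}\quad g(x,p):=s^{d+1}+\sum_{i=0}^{d-1}p_is^i+|v|^2\le0 .$$

*Every smooth family sufficiently close to this one in $C^{d+3}$ on the unit ball has a parameter $\bar p$ and a strict local solution $\bar x$ with the following properties. No penalty with $Q(0)=0$ and $Q(\zeta)=o(\zeta^{1/(d+1)})$ is exact at $\bar x$. The conclusions of Theorems 3.4 and 3.6(a) fail there for every real $N$ with $0<N<d+1$.*

**Proof.** Let $f,g$ now denote the perturbed data. Near the origin $g$ has a unique minimizer $v(s,p)$ in $v$, which is $C^{d+2}$-small. The minimum value $G(s,p)$ is $C^{d+2}$-close to $s^{d+1}+\sum p_is^i$.

For that polynomial, the system $G=\partial_sG=\dots=\partial_s^dG=0$ has a nonsingular solution at the origin. The perturbed system therefore has a solution $(\bar s,\bar p)$ nearby, and

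$$G(s,\bar p)=(a+o(1))(s-\bar s)^{d+1}$$

with $a$ close to $1$. Put $x(s)=(s,v(s,\bar p))$ and $\bar x=x(\bar s)$.

We have $g\ge G+\frac12|v-v(s,\bar p)|^2$ at the parameter $\bar p$. So feasible points near $\bar x$ satisfy $s\le\bar s$ and $|v-v(\bar s,\bar p)|\le3|s-\bar s|$. As $\nabla f$ is close to $(-1,0)$, the point $\bar x$ is a strict local solution.

For $s=\bar s+t$ with small $t>0$,

$$0<r(x(s))\le2t^{d+1},\qquad \operatorname{dist}(x(s),S(\bar p))\ge t,\qquad f(x(s))\le f(\bar x)-t/2 .$$

This proves the assertions about the penalty and the error bound.

Finally, lower $\bar p_0$ by $4t^{d+1}$. Then $x(s)$ becomes feasible. The minimizers of the new program over a small closed ball tend to $\bar x$ as $t\to0$, so they are local solutions. Their values are at most $f(\bar x,\bar p)-t/3$. Hence their distance from $\bar x$ is at least a fixed multiple of $t$. $\square$

**Remark 4.5.** The degree of the perturbation has to grow with $d$. In the constraint $x^j+\sum_{i<d}p_ix^i=0$ on $\mathbf R$, the parameters cancel any perturbation of degree less than $d$, however large $j$ is. The theorems also say nothing about the points of $\Sigma_{d+1}$ in a particular unperturbed family, where the exponential examples of Section 1 remain possible.

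Table 1 collects the results.

| Points covered | Generic dimension of the excluded set | Exponent for penalty, error bound and stability | Order of growth |
|---|---|---|---|
| outside $\Sigma_N$, $1\le N\le d$ | at most $d-N$ | $1/N$ | $N+1$ |
| outside $\Sigma_{d+1}$ | the set is empty | $1/(d+1)$ | $d+2$ |

Table 1. Summary for a family with $d$ parameters.
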